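# The Exact Minimax Error of Multitask Linear Regression under Sparse Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models for related populations often agree in all but a few coefficients. Huang et al. (2023) found the task-wise minimax error for this problem up to logarithmic factors, when every task has more observations than covariates. We determine it up to a factor $1+o(1)$ whenever the fraction of differing coefficients tends to zero. Under their conditions, a polynomial-time estimator attains the exact constants for both the $\ell_1$ and $\ell_2$ losses. For Gaussian designs, we also find the exact $\ell_2$ error when the tasks are much smaller than the dimension and the pooled sample is only proportional to it. The error is then no longer a sum of a shared and a task-specific cost. It is the larger of two products, and the least favorable form of heterogeneity undergoes a phase transition.

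## 1 Introduction

Hospitals, schools and markets record the same covariates on different populations. Most covariates act alike everywhere, while a few do not. A standard model gives task $m$ the parameter $\beta^{(m)}=\beta^\star+\delta_m\in\mathbb R^d$, where $\beta^\star$ is arbitrary and $\delta_m$ has at most $s$ nonzero entries.

Suppose that each task has $n$ observations, that there are $N$ in total, and that the noise variance is one. Theorem 1 of Huang et al. (2023) shows that their estimator, MOLAR, has squared error $\widetilde O_P(s/n+d/N)$ on each task if $n\gtrsim d\ln d$. Their lower bound matches this up to logarithms.

A rate does not say how much of the pooled sample survives heterogeneity, or which heterogeneity is most harmful. We answer both questions. Put $\gamma=d/N$ and $\kappa=s\ln(d/s)/n$. For standard Gaussian covariates, with $d/s\to\infty$, $\limsup\gamma<1$ and $\kappa$ bounded, the minimax squared error is asymptotic to

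$$\max\left\{\frac{e^{4\kappa}}{1-\gamma},\ \ e^{2\kappa}\Big(1+\frac{\gamma}{1-\gamma}\,e^{2\kappa/(1-\gamma)}\Big)\right\}-1. \tag{1}$$

### 1.1 Contributions

- Under the conditions of Huang et al., which allow sub-Gaussian designs and unequal covariances, noise levels and sample sizes, we find the exact minimax $\ell_1$ and $\ell_2$ errors (Theorems 1 and 2). One polynomial-time estimator attains both.
- We prove (1), and its extension to a target task with fewer observations than the others (Theorems 3 and 4). Each task needs only order $s\ln(d/s)$ observations, with an arbitrarily small constant.
- We locate the transition between the two terms of (1) (Corollary 1).

Our upper bounds hold in probability, as do those of Huang et al. The estimator for (1) uses exhaustive search.

### 1.2 Related Works

**Sparse Heterogeneity.** The model goes back to Bastani (2021) and Xu and Bastani (2021), and is related to data enrichment (Asiaee et al., 2018). The closest recent work is Li and Li (2026). They obtain the minimax error summed over tasks, including its logarithm, up to unspecified constants. To our knowledge, no exact task-wise result has been published.

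**Sparse Regression.** For one task with $k$ nonzero coefficients, the sharp error $2k\ln(d/k)/n$ is known when this quantity vanishes (Donoho et al., 1992; Su and Candès, 2016; Guo et al., 2024). Verzelen (2012) showed that the error grows exponentially beyond that regime. The factor $e^{2k\ln(d/k)/n}$ is the all-or-nothing threshold of Reeves et al. (2019), and we claim no novelty for it. We prove the versions we need, which allow a dense nuisance. What is new in (1) is the cost of learning the shared parameter and its trade-off against the target's sparsity.

**Techniques.** Duan and Wang (2023) combine the estimator of Huber (1964) with task-wise shrinkage. Screening followed by refitting is due to Wasserman and Roeder (2009). Projecting out a dense parameter appears in Patterson and Thompson (1971) and Gao and Wang (2022). Our lower bound uses the block prior of superposition codes (Joseph and Barron, 2012), with a subset calculation modeled on multiple-access resolvability (Steinberg, 1998).

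### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The vector $v_A$ equals $v$ on $A$ and zero elsewhere, and $X_{m,A}$ consists of the columns of $X_m$ in $A$. The average over $m\in[M]=\{1,\dots,M\}$ is $\operatorname{avg}$. All limits are taken with $s\ge1$ and
$$\ell:=\ln(d/s)\to\infty.$$
We write w.h.p. for "with probability tending to one". For random quantities, $o(\cdot)$ is meant in probability. The constants $c,C>0$ may change between lines.

## 2 Multitask Linear Regression

We observe independent datasets $Y_m=X_m\beta^{(m)}+\varepsilon_m$, where $X_m\in\mathbb R^{n_m\times d}$, $m=0,\dots,M$ and $M\ge1$. The task to be estimated is labeled $0$ and called the *target*. The others are *sources*. The following conditions are implied by those of Huang et al.

**Condition 1 (Sparse heterogeneity).** We have $\beta^{(m)}=\beta^\star+\delta_m$, where $S_m=\operatorname{supp}\delta_m$ has at most $s$ elements. The set of such parameters is $\Theta_s$.

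**Condition 2 (Gaussian noise).** The noise $\varepsilon_m\sim\mathcal N(0,\sigma_m^2I)$ is independent of the designs, and $\sigma_m>0$ is known.

**Condition 3 (Covariate distribution).** The rows of $X_m$ are i.i.d., centered and $L$-sub-Gaussian, with covariance at least $\mu I$. Here $L\ge\mu>0$ are constants.

**Condition 4 (Sample sizes).** Let $w_m=\mu n_m/\sigma_m^2$, $W=\sum_{m=0}^M w_m$ and $Q=(d/s)\wedge(W/w_{\min})$. For a constant $c_s$,
$$n_m\ge d\ln d,\qquad w_{\max}\ln^2Q\le c_sW,\qquad \sqrt{w_{\max}}\sum_m\sqrt{w_m}\le c_sW.$$

An estimator *attains* $R$ in $\ell_p$ if, for every $\epsilon>0$,
$$\sup_{\Theta_s}\mathbb P\big(\|\widehat\beta-\beta^{(0)}\|_p^p>(1+\epsilon)R\big)\to0.$$
We call $R$ *unavoidable* in $\ell_p$ if, for every $\epsilon>0$,
$$\inf_{\widehat\beta}\sup_{\Theta_s}\mathbb P\big(\|\widehat\beta-\beta^{(0)}\|_p^p\ge(1-\epsilon)R\big)\to1.$$

### 2.1 Algorithm Overview

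We replace the median in MOLAR by a Huber estimate whose clipping level diverges slowly. We also flag coordinates on which the tasks visibly disagree, and do not shrink those.

**Algorithm 1.** Let $K=\ell^{1/10}$ and $\tau=(\ln d)^{-1/4}$, and let $\psi$ clip its argument to $[-2K,2K]$.

1. *Whiten.* Discard task $m$ unless $X_m^\top X_m\succeq(1-\tau)\mu n_mI$, and return $0$ if the target is discarded. Replace $w_m$ by $(1-\tau)w_m$, and $W$ by the retained total. Add independent Gaussian noise to each least squares estimate to obtain $Z_m\sim\mathcal N(\beta^{(m)},I/w_m)$.
2. *Pool.* For each $k$, let $\widehat b_k$ solve $\sum_m\sqrt{w_m}\,\psi(\sqrt{w_m}(Z_{mk}-b))=0$.
3. *Flag* $k$ if the tasks with $\sqrt{w_m}|Z_{mk}-\widehat b_k|>2K$ have total weight above $2W/K$.
4. *Shrink.* Return $Z_{0k}$ if $k$ is flagged. Otherwise return the point nearest to $\widehat b_k$ within distance $\sqrt{2\ell/w_0}$ of $Z_{0k}$.

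### 2.2 Analysis of Estimation Error

**Theorem 1 (Exact error for task-wise parameters).** *Let $a_1=\sqrt{2/\pi}$ and $a_2=1$. Under Conditions 1–4, for both $p\in\{1,2\}$, Algorithm 1 attains*
$$R_p=\frac{a_p\,d}{W^{p/2}}+2s\Big(\frac{2\ln(d/s)}{w_0}\Big)^{p/2}.$$

The first term is the error of pooled least squares on identical tasks with covariance $\mu I$, so robustness costs no efficiency. The second is the price of $2s$ unknown coordinates, because the sources may all share one deviation from $\beta^\star$. The proof is in Appendix B.

### 2.3 Lower Bound

**Theorem 2 (Matching lower bound).** *Under Conditions 1, 2 and 4, with $\mathcal N(0,\mu I)$ covariates, $R_p$ is unavoidable for $p\in\{1,2\}$.*

The proof is in Appendix D.

## 3 Multitask Linear Regression with Small Tasks

We now drop the requirement $n_m\ge d\ln d$.

**Condition 5 (Gaussian design).** The covariates are $\mathcal N(0,I)$, all $\sigma_m$ equal $\sigma$, and $n_1=\dots=n_M=n\ge n_0$. The ratios
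$$\gamma=\frac d{Mn+n_0},\qquad \kappa=\frac{s\ell}n,\qquad\kappa_0=\frac{s\ell}{n_0}$$
satisfy $\limsup\gamma<1$ and $\limsup\kappa_0<\infty$.

Put $\omega=\gamma+\kappa_0$, and define
$$E_q=\frac{\gamma}{1-\gamma}\,e^{2q\kappa/(1-\gamma)},\qquad \Psi=\max_{q\in[0,1]}(1+E_q)\,e^{2(2-q)\kappa_0}-1. \tag{2}$$
By convexity, the maximum is at $q=0$ or $q=1$. Thus $\Psi$ equals (1) when $n_0=n$. Under Condition 5, $\Psi\asymp\omega$.

### 3.1 Algorithm Overview

From here on, $K=\lceil\ln\ell\rceil$. A *pattern* is a family $T=(T_m)_{m\in[M]}$ of subsets of $[d]$ with $|T_m|\le s$. Define
$$f_k(T)=\operatorname{avg}\mathbf 1(k\in T_m),\qquad H(T)=\{k:f_k(T)>1/K\},\qquad \lambda(T)=\frac1s\sum_{k\notin H(T)}f_k(T).$$
The set $H(T)$ of popular coordinates has at most $Ks$ elements. The number $\lambda(T)$ is the share of the sparsity budget spent elsewhere, and it plays the role of $q$ in (2).

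We first rescale so that $\sigma=1$ and adjust the number of sources.

- If $M>d/s$, keep $\lfloor d/s\rfloor$ sources. The new $\gamma$ is $o(\kappa_0)$.
- If $M\le\ell$, let the target keep $n_0\wedge\lfloor n/\ell\rfloor$ observations. Cut the remaining data of every task into sources of size $\lfloor n/\ell\rfloor$, dropping remainders. This loses a vanishing fraction of the data, and the new $\kappa$ is $O(\gamma\ell^3e^{-\ell})$.

Next, split each task into three batches. The second and third each hold a fraction $\ell^{-1/3}$, rounded up, and are marked by one and two primes. These operations change $\Psi$ by a factor $1+o(1)$.

**Algorithm 2.** Fix a small $\eta$ with $1/\eta$ an integer. For each $q\in\{0,\eta,\dots,1\}$ and $\alpha\in\{0,\eta,\dots,1/\eta\}$, build one candidate.

1. *Screen.* Minimize $\sum_{m\in[M]}\|Y_m-X_m\theta_m\|^2$ over $\theta_m=b+\xi_m$, where $\xi_m$ is supported on $T_m$ and $\lambda(T)\le q$. Call the solution $(\widehat\theta,\widehat b,\widehat T)$.
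2. *Flag.* Let $\rho_m=Y_m'-X_m'\widehat\theta_m$ and $Z_m=X_m'^\top\rho_m/(\sqrt{n'}\|\rho_m\|)$. Let $J$ consist of $H(\widehat T)$ and the $K^2s$ coordinates with the largest scores $\operatorname{avg}Z_{mk}^2$.
3. *Clean.* Regress $Y_m''-X_m''\widehat\theta_m$ on the columns $J\cup\widehat T_m$. Add the coefficients to $\widehat\theta_m$ to get $\check\theta_m$. Let $\widehat u_m$ be the residual sum of squares divided by its degrees of freedom.
4. *Pool.* If $\|\rho_m\|^2/n'>1/\eta$, call $m$ *noisy* and set $\widehat v_m=3/\eta$. Otherwise let $\widehat v_m$ be the point of $\{1,1+\eta,\dots,3/\eta\}$ nearest to $\widehat u_m-\alpha$. Set $\widehat\beta^\star=\widehat b+\widehat\Delta$, where
$$\widehat\Delta=\arg\min_{\Delta}\sum_{m\in[M]}\|Y_m-X_m\check\theta_m-X_m\Delta\|^2/\widehat v_m.$$
5. *Personalize.* Choose $T_0$ with $|T_0|\le(2-q+4\eta)s$ so that the columns $J\cup T_0$ best fit $Y_0-X_0\widehat\beta^\star$. Refit those coefficients on the target's second batch and add them to $\widehat\beta^\star$.

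Return the candidate with the smallest residual on the target's third batch.

### 3.2 Analysis of Estimation Error

Sources can spend their deviations on popular coordinates, which the target must then find by itself. They can also scatter them, which inflates the noise in the pooled regression. The next result quantifies this trade-off.

**Proposition 1 (Error bound for the global parameter).** *Assume Conditions 1, 2 and 5 with $\sigma=1$. W.h.p. there are a pair $(q,\alpha)$, determined by the sources, and a set $F$ with $|F|\le(1-q+4\eta)s$ such that*
$$\|(\widehat\beta^\star-\beta^\star)_{(J\cup F)^c}\|^2\le E_q+C\sqrt\eta\,\omega.$$

**Theorem 3 (Exact error with small tasks).** *Under Conditions 1, 2 and 5, w.h.p. uniformly over $\Theta_s$, Algorithm 2 has squared error at most $(1+C\sqrt\eta)\sigma^2\Psi$, where $C$ does not depend on $\eta$. If $\eta\to0$ slowly enough, it attains $\sigma^2\Psi$ in $\ell_2$.*

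Both proofs are in Appendix C.

**Remark 1 (Unknown sparsity).** For the $\ell_2$ loss, neither algorithm needs $s$. Run it for each of the $O(\ln^2d)$ values $\lfloor(1+1/\ln d)^j\rfloor<d$ at which it is defined. One of these lies in $[s,(1+o(1))s]$. Select among the outputs using a held-out fraction $\tau=(\ln d)^{-1/4}$ of the target. For Algorithm 1, this means splitting $Z_0$ into independent Gaussian vectors of precisions $(1-\tau)w_0$ and $\tau w_0$. Lemma A.2 shows that the cost is negligible, because $\tau^{-1}\ln\ln d=o(\ln d)$ and $s\ell\ge\ln d$.

### 3.3 Lower Bound

**Theorem 4 (Matching lower bound with small tasks).** *Under Conditions 1, 2 and 5, $\sigma^2\Psi$ is unavoidable in $\ell_2$.*

The proof, in Appendix D, uses two configurations. Under *collusion* ($q=0$), the sources are identical and the target differs from them in $2s$ coordinates. Under *masking* ($q=1$), each task deviates on $s$ random coordinates of its own.

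**Corollary 1 (Phase transition).** *Let $n_0=n$, and let $\gamma\in(0,1)$ and $\kappa>0$ be the limiting ratios. If $\gamma\ge1/2$, masking is least favorable. If $\gamma<1/2$, collusion is least favorable for $\kappa<\kappa_c$ and masking for $\kappa>\kappa_c$, where $\kappa_c$ is the unique positive root of*
$$1-\gamma+\gamma e^{2\kappa/(1-\gamma)}=e^{2\kappa}.$$

*Proof.* With $x=e^{2\kappa}$, the second term of (1) is the larger exactly when $1-\gamma+\gamma x^{1/(1-\gamma)}-x>0$. This function is strictly convex and tends to infinity. At $x=1$ it vanishes and has slope $(2\gamma-1)/(1-\gamma)$. ∎

For example, $\kappa_c=\ln(1+\sqrt3)$ when $\gamma=1/3$. At $\gamma=\kappa=1/2$, the error (1) is about $21.8$, whereas its linearization $\gamma+4\kappa$ is $2.5$.

**Table 1.** Squared error for equal task sizes, with $N$ observations in total and $\sigma=\mu=1$.

| Result | Error | Task size |
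|---|---|---|
| Huang et al. (2023) | $\widetilde O(s/n+d/N)$ | $n\gtrsim d\ln d$ |
| Li and Li (2026), averaged over tasks | $O(s\ell/n+d/N)$ | $n\gtrsim d\wedge Ms$, up to logarithms |
| Theorems 1 and 2 | $(1+o(1))(4s\ell/n+d/N)$ | $n\ge d\ln d$ |
| Theorems 3 and 4 | $(1+o(1))\Psi$ | $n\ge cs\ell$, any $c>0$ |

## 4 Conclusion

We have determined the task-wise minimax error under sparse heterogeneity to first order. The shared and task-specific costs add for large tasks, and they multiply and compete for small ones. We do not know whether (1) is attainable in polynomial time for small tasks. Its analogue for correlated designs or unequal source sizes is also open.

## Appendix A. Technical Lemmas

We use four standard facts, with $x\ge1$.

**(F1)** If $z\sim\mathcal N(0,\Gamma)$, then $\big|\|z\|-\sqrt{\operatorname{tr}\Gamma}\big|\le C\sqrt{\|\Gamma\|x}$ with probability at least $1-2e^{-x}$.

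**(F2)** The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie in $\sqrt n\pm(\sqrt k+\sqrt{2x})$ with probability at least $1-2e^{-x}$ (Davidson and Szarek, 2001). If $k\le n/2$, the smallest is below $t\sqrt n$ with probability at most $(Ct)^{n/2}$ (Chen and Dongarra, 2005). Also, $\mathbb P(\chi^2_n\le t^2n)\le(Ct)^n$.

**(F3)** A function of a Haar matrix in $SO(N)$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $2e^{-cNt^2}$ (Meckes, 2019, Chapter 5).

**(F4)** Take $n$ observations with $\mathcal N(0,I)$ covariates, coefficient $h$ and unit noise, and regress on the columns $A$. Let $u=1+\|h_{A^c}\|^2$. The residual sum of squares is $u\chi^2_{n-|A|}$, and the estimate of $h_A$ has mean squared error $u|A|/(n-|A|-1)$.

Let $G$ be an $N\times d$ standard Gaussian matrix with $\limsup d/N<1$. Put $D=N-d$, and let the columns of $U$ be an orthonormal basis of $\operatorname{col}(G)^\perp$. The diagonal entries of $(G^\top G)^{-1}$ are distributed as $1/\chi^2_{D+1}$, so its trace is $(1+o(1))d/D$.

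For $V=\operatorname{diag}(v_i)\succ0$, the Cauchy–Binet formula writes $\det(U^\top VU)$ as $\mathbb E\prod_{i\in\mathcal I}v_i$. Here $\mathcal I$ is a random set with $\mathbb P(i\in\mathcal I)=(UU^\top)_{ii}$, whose law does not depend on $V$. By Jensen's inequality and termwise comparison, for any other positive diagonal $\widetilde V$,
$$\sum_i(UU^\top)_{ii}\ln v_i\le\ln\det(U^\top VU)\le\ln\det(U^\top\widetilde VU)+\sum_i\Big(\ln\frac{v_i}{\widetilde v_i}\Big)_+. \tag{3}$$

**Lemma A.1 (A determinant controls the pooled error).** *Fix $\epsilon>0$ and a matrix $I\preceq V\preceq\bar vI$. With probability at least $1-2de^{-c(\epsilon,\bar v)N}$,*
$$\operatorname{tr}(G^\top V^{-1}G)^{-1}\le e^\epsilon\det(U^\top VU)^{1/D}\operatorname{tr}(G^\top G)^{-1}.$$

*Proof.* For a Haar matrix with columns $o_j$, let
$$\tau_j=\min\{x^\top Vx:x\in o_j+\operatorname{span}(o_1,\dots,o_{j-1})\}\in[1,\bar v].$$
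These numbers do not depend on the signs of the columns. By Gram–Schmidt, $\tau_1\cdots\tau_D$ is the determinant of $V$ compressed to the first $D$ columns.

Removing $o_1$ from the span can only increase $\tau_{j+1}$, and turns it into a copy of $\tau_j$. Hence $\ln\tau_{D+1}-D^{-1}\sum_{j\le D}\ln\tau_j$ has nonpositive mean. Each minimizer has norm at most $\sqrt{\bar v}$, so each $\sqrt{\tau_j}$ is $\bar v$-Lipschitz. By (F3), the difference exceeds $\epsilon$ with probability at most $2e^{-cN}$.

Take a singular value decomposition $G=P\Lambda R^\top$, with bases and signs randomized so that $[U\ P]$ is Haar. Then
$$\operatorname{tr}(G^\top V^{-1}G)^{-1}=\sum_j\Lambda_{jj}^{-2}\,[(P^\top V^{-1}P)^{-1}]_{jj}.$$
By the Schur complement formula, the last factor is $\tau_{D+1}$ computed from $U$ and the $j$th column of $P$. A union bound over $j$ finishes the proof. ∎

**Lemma A.2 (Selection).** *Among $k$ candidates with errors $h_j$, choose the one with the smallest residual on $n$ fresh observations as in (F4). If $x-\ln k\to\infty$ and $x=o(n)$, then w.h.p. its error has norm at most $(1+o(1))\min_j\|h_j\|+C\sqrt{x/n}$. The same holds for the candidate nearest to an unbiased Gaussian observation with covariance $I/n$, without requiring $x=o(n)$.*

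*Proof.* By (F1) and a union bound, the normalized criterion is $(1+o(1))\|h_j\|^2+O(\|h_j\|\sqrt{x/n})$ plus a term that does not depend on $j$. Compare its minimizer with the best candidate. ∎

**Lemma A.3 (Posterior bounds).** *Let $\theta\sim\Pi$, let $y$ have density $p(y\mid\theta)$, and let $\theta'$ be a fresh draw from the posterior.*

*(a) For any density $\varphi$, with probability at least $1-e^{-x}$, every set $A$ has posterior mass at most $e^x\int_Ap(y\mid\theta')\,d\Pi(\theta')/\varphi(y)$.*

*(b) If $\|\theta-\theta'\|^2\ge(2-o(1))R$, then every estimator has squared error at least $(1-o(1))R$.*

*Proof.* For (a), the marginal density of $y$ is below $e^{-x}\varphi(y)$ with probability at most $e^{-x}$.

For (b), let $\pi$ be the posterior mass of the ball of squared radius $(1-2\epsilon)R$ around the estimate. Two independent posterior draws conditioned on this ball have mean squared distance at most $2(1-2\epsilon)R$. Their squared distance is therefore below $2(1-\epsilon)R$ with probability at least $\epsilon$. Thus $\epsilon\,\mathbb E\pi^2\to0$. ∎

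## Appendix B. Proof of Theorem 1

With probability at least $1-2e^{-d}$, a task's sample covariance is within $C\sqrt{d/n_m}$ of its mean in operator norm (Vershynin, 2018, Section 4.7). By Markov's inequality, w.h.p. the target and a $1-o(1)$ share of the weight are retained. Condition on such designs. Keep the original values of $Q$ and $t=\sqrt{w_{\max}}$, and enlarge $c_s$. By equivariance, take $\beta^\star=0$.

Write $\xi_{mk}=\sqrt{w_m}(Z_{mk}-\beta_k^{(m)})$, and define
$$f_k=\sum_{m:k\in S_m}\frac{w_m}W\le g_k=\sum_{m:k\in S_m}\frac{t\sqrt{w_m}}W,\qquad \Phi_k(b)=\sum_m\frac{\sqrt{w_m}}W\,\psi(\xi_{mk}-\sqrt{w_m}\,b).$$
Then $\sum_kf_k\le s$ and $\sum_kg_k\le c_ss$.

Let $\mathcal A_k$ be the event that $|\Phi_k(0)|\le K/(4t)$ and that the tasks with $|\xi_{mk}|>K$ have weight at most $W/K$. Chernoff bounds give $\mathbb P(\mathcal A_k^c)\le3e^{-cKW/t^2}$. Since $W/t^2\ge c(1+\ln Q)$, this is eventually below $(\ell Q)^{-4}$.

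The error at coordinate $k$ never exceeds $(\sqrt{2\ell}+|\xi_{0k}|)/\sqrt{w_0}$. By Cauchy–Schwarz, the events $\mathcal A_k^c$ contribute an expected loss of at most $Cd/(\ell Qw_0^{p/2})$. This is $o(R_p)$, because $1/Q\le s/d+C(w_0/W)^{p/2}$. On $\mathcal A_k$ there are three cases.

**Case 1: $k\in S_0$ or $f_k>1-(4+c_s)/K$.** There are at most $(2+o(1))s$ such coordinates. By the preceding error bound, they contribute at most $(2+o(1))s(2\ell/w_0)^{p/2}$.

**Case 2: any other $k$ with $g_k>1/K$.** There are at most $c_sKs$ such coordinates. Tasks with $\sqrt{w_m}<t/K$ have weight at most $c_sW/K$. So if $k$ is not flagged, some task satisfies
$$k\notin S_m,\qquad|\xi_{mk}|\le K,\qquad\sqrt{w_m}\ge t/K,\qquad\sqrt{w_m}|Z_{mk}-\widehat b_k|\le2K.$$
This forces $|\widehat b_k|\le3K^2/t$. Whether or not $k$ is flagged, its error is at most $(3K^2+|\xi_{0k}|)/\sqrt{w_0}$. The contribution is $O_P(K^{1+2p}s\,w_0^{-p/2})=o(R_p)$.

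**Case 3: the remaining $k$.** The Huber score divided by $W$ is nonincreasing and differs from $\Phi_k$ by at most $4Kg_k/t$. On $[-K/t,K/t]$, the slope of $\Phi_k$ is at most $-(1-1/K)$. Hence
$$|\widehat b_k|\le\frac{|\Phi_k(0)|+4Kg_k/t}{1-1/K}<\frac Kt.$$
Only tasks with $k\in S_m$ or $|\xi_{mk}|>K$ can then be clipped, so $k$ is not flagged. Its error is at most $|\widehat b_k|+(|\xi_{0k}|-\sqrt{2\ell})_+/\sqrt{w_0}$.

Over these coordinates, $\sum_k(Kg_k/t)^p\le CK^ps\,w_0^{-p/2}$. Also $\mathbb E(|\xi_{0k}|-\sqrt{2\ell})_+^p\le Cs/d$. Both terms therefore contribute $o(R_p)$.

Finally, the $\Phi_k(0)$ are i.i.d. By the contraction principle, their absolute moments of order at least one are bounded by those of $\mathcal N(0,1/W)$. Chebyshev's inequality gives $\sum_k|\Phi_k(0)|^p\le(1+o(1))a_pdW^{-p/2}$. Minkowski's inequality completes the proof. ∎

## Appendix C. Results on Small Tasks

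We work along an arbitrary sequence of parameters in $\Theta_s$. Constants do not depend on $\eta$, although $o(\cdot)$ terms may. Let $n,n_0$ denote the first-batch sizes, and put $N=Mn$, $\gamma=d/N$ and $D=N-d$. Let $X,\varepsilon$ stack the first batches of the sources. After preprocessing,
$$\ln M\le Cn,\qquad d+Ms\ell\le\omega N,\qquad K^4s/n'=o(\omega).$$
Let $S=(S_m)_{m\in[M]}$, and let $q$ be the smallest grid point with $q\ge\lambda(S)$. The truth is then feasible in Step 1. Put $h_m=\beta^{(m)}-\widehat\theta_m$ and $u_m=1+\|h_m\|^2$.

### C.1 Preliminaries

**Lemma C.1 (A crude bound).** *W.h.p., $\operatorname{avg}\|h_m\|^2\le C\omega$. Moreover, $\|X_{m,A}\|\le C\sqrt n$ for all $m$, whenever $|A|\le s$ or $A=H(S)$.*

*Proof.* Fix an integer $K_0$ with $\limsup\gamma<1-5/K_0$, and put $k_0=2(K_0+1)s$. We have $\ln(M\binom d{k_0})\le Cn$. By (F2), w.h.p. every $n\times k_0$ submatrix of every $X_m$ has singular values in $[c\sqrt n,C\sqrt n]$. Likewise $\|X\|\le3\sqrt N$ and $\|X_{m,H(S)}\|\le C\sqrt n$.

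A difference of two members of $\Theta_s$ has the form $z_m=b+\xi_m$ with $2s$-sparse $\xi_m$. At most $2K_0s$ coordinates are used by more than $M/K_0$ of the $\xi_m$. Move these coordinates of $b$ into the $\xi_m$, which become $k_0$-sparse. Normalize so that $\|b\|^2+\operatorname{avg}\|\xi_m\|^2=1$, and let $\mathcal L(z)^2=N^{-1}\sum_m\|X_mz_m\|^2$.

If $\|b\|\le c_1$ for a small constant $c_1$, the singular value bounds give $\mathcal L(z)\ge c_1$. Otherwise, Markov's inequality gives $\|z_m\|^2\ge c_1^2/2$ for all but $2M/K_0$ tasks, so
$$\mathbb P(\mathcal L(z)\le2t)\le(Ct)^{(1-2/K_0)N}.$$
There are at most $e^{CN}$ choices of supports. For each, $\mathcal L$ is $C$-Lipschitz on a set of dimension at most $d+Mk_0\le(1-4/K_0)N$. That set has a $t/C$-net of size $(C/t)^{(1-4/K_0)N}$. For a small constant $t$, a union bound gives $\mathcal L\ge t$ everywhere. Hence $\operatorname{avg}\|h_m\|^2\le C\mathcal L(h)^2$.

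By optimality, $N\mathcal L(h)^2\le4\max_P\|P\varepsilon\|^2$. The maximum is over $e^{CMs\ell}$ projections of rank at most $d+2Ms$, all independent of $\varepsilon$. By (F1), it is at most $C\omega N$. ∎

**Lemma C.2 (Unflagged popular coordinates).** *For $B=H(S)\setminus J$, we have $\operatorname{avg}\big(\|h_{m,B}\|^2/u_m\big)=o(\omega)$.*

*Proof.* Given the first batch, $\chi_m=\|\rho_m\|^2/(n'u_m)$ is distributed as $\chi^2_{n'}/n'$. Given also the $\rho_m$,
$$Z_m=\sqrt{\chi_m/u_m}\,h_m+g_m,$$
where the $g_m$ are independent centered Gaussian vectors with covariance at most $I/n'$. By (F1), uniformly over $|A|\le K^2s$,
$$\operatorname{avg}\|g_{m,A}\|^2\le CK^2s(1+\ell/M)/n'=o(\omega).$$
Markov's inequality gives $\operatorname{avg}|\chi_m-1|\|h_m\|^2=o(\omega)$. The $K^2s$ largest scores therefore sum to at most $C\omega$. Since $|B|\le Ks$ and $B$ contains none of those coordinates, its scores sum to at most $C\omega/K$. The triangle inequality gives the claim. ∎

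Put $\bar J=J\cup H(S)$, and define
$$\Delta=(\beta^\star-\widehat b)_{\bar J^c},\qquad \nu_m=(\delta_m)_{(\bar J\cup\widehat T_m)^c},\qquad v_m=1+\|\nu_m\|^2,\qquad\phi_m=\|\Delta_{S_m\cup\widehat T_m}\|^2.$$
Thus $\nu_m$ is the deviation that screening missed. Off $\bar J\cup\widehat T_m$, we have $h_m=\Delta+\nu_m$. Each $k\notin\bar J$ lies in $S_m\cup\widehat T_m$ for at most $2M/K$ tasks. Consequently,
$$\|\Delta\|^2\le C\omega,\qquad\operatorname{avg}\phi_m=o(\omega),\qquad\|\nu_m\|\le\|h_m\|+\sqrt{\phi_m}. \tag{4}$$

Form $G$ from $X$ by replacing, in each task $m$, the columns $S_m\setminus H(S)$ by independent copies. For every $z$,
$$\|(X-G)z\|^2\le Cn\sum_m\|z_{S_m\setminus H(S)}\|^2\le CN\|z\|^2/K. \tag{5}$$
Let $U$ span $\operatorname{col}(G)^\perp$ as in Appendix A. Let $V$ be diagonal, with entry $v_m$ on the rows of task $m$.

**Lemma C.3 (What screening can miss).** $\ln\det(U^\top VU)\le2q\kappa N+o(N)$.

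*Proof.* Fix $\epsilon>0$. Let $r=(\varepsilon_m+X_m\nu_m)_m$, $z=U^\top r$ and $\Gamma=U^\top VU$. Let $\mathcal W$ be the image under $U^\top$ of $\bigoplus_m\operatorname{col}(X_{m,\bar J\cup\widehat T_m})$. Its dimension is $o(N)$. W.h.p.,
$$\|z\|\le C\sqrt N,\qquad\operatorname{dist}(z,\mathcal W)\le(1+\epsilon)\sqrt D,\qquad z^\top\Gamma^{-1}z\ge(1-\epsilon)D. \tag{6}$$

The first bound follows from (4). For the second, the residual of Step 1 is $r+X\Delta$ plus an element of the direct sum. Its norm is at most $\operatorname{dist}(\varepsilon,\operatorname{col}X)=(1+o(1))\sqrt D$, and $\|U^\top X\Delta\|=o(\sqrt N)$ by (5). For the third, $(\nu_m)$ has at most $2^{Ms}=e^{o(N)}$ possible values, and for each the quadratic form is $\chi^2_D$.

We have $|\bar J|\le3K^2s$ and $\sum_m|\widehat T_m\setminus\bar J|\le qMs$. So the family $(\bar J\cup\widehat T_m)_m$ has at most $e^{q\kappa N+o(N)}$ possible values. Fix one deterministically. The corresponding $r$ is $\mathcal N(0,V)$ and independent of $(G,\mathcal W)$.

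Under the third bound in (6), the density of $z$ is at most $(2\pi e)^{-D/2}e^{\epsilon D/2}(\det\Gamma)^{-1/2}$. A $j$-dimensional ball of radius $t$ has volume at most $(2\pi et^2/j)^{j/2}$. Applying this in $\mathcal W$ and $\mathcal W^\perp$, the first two bounds confine $z$ to a set of volume at most $(2\pi e)^{D/2}e^{\epsilon D+o(N)}$.

Hence (6) and $\ln\det\Gamma>(2q\kappa+4\epsilon)N$ occur together with probability at most $e^{-q\kappa N-\epsilon N/2+o(N)}$. Take a union bound over the families. ∎

### C.2 Proof of Proposition 1

Choose $\alpha$ within $\eta/2$ of $\|\Delta\|^2$.

**Cleaning.** With $\pi_m=h_{m,B\setminus\widehat T_m}$, we have
$$\beta^{(m)}-\check\theta_m=\Delta+\nu_m+\pi_m+\zeta_m,$$
where $-\zeta_m$ is $\Delta_{\widehat T_m}$ plus the refitting error. That error is supported on at most $3K^2$ sets of size $s$. By (F4), Lemma C.1 and (4),
$$\operatorname{avg}\|X_m\zeta_m\|^2/n=O_P(K^4s/n')+o(\omega)=o(\omega). \tag{7}$$
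Also $\widehat u_m=u_m'\chi_m'$, where $\chi_m'$ is a chi-squared variable divided by its degrees of freedom and $u_m'=1+\|h_{m,(J\cup\widehat T_m)^c}\|^2\le u_m$. Expanding the square gives
$$\big|u_m'-v_m-\|\Delta\|^2\big|\le\|\pi_m\|^2+\phi_m+2\|\nu_m\|\sqrt{\phi_m}. \tag{8}$$

**The weights.** Call $m$ *atypical* in either of two cases:

- $|\chi_m-1|\vee|\chi_m'-1|>\eta^2/10$;
- $u_m\le2/\eta$ and $\phi_m+\|\pi_m\|^2>\eta^4$.

The first has probability $o(1)$ given the first batch. The second holds for a fraction $o(\omega)$ of the tasks, by Lemma C.2 and (4). Therefore
$$\operatorname{avg}\,(\omega+\|h_m\|^2)\mathbf 1(m\text{ atypical})=o(\omega). \tag{9}$$

Call $m$ *regular* if it is neither noisy nor atypical. A regular task has $u_m\le2/\eta$, so (4) and (8) give $|\widehat v_m-v_m|\le2\eta$. A noisy task that is not atypical has $u_m\ge1/(2\eta)$. Hence all but $C\eta M$ tasks are regular. For small $\eta$, it follows that
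$$\operatorname{avg}\widehat v_m\le C,\qquad\operatorname{avg}\big(\ln(\widehat v_m/v_m)\big)_+\le\sqrt\eta.$$

Let $\Omega$ be diagonal, with entry $1/\widehat v_m$ on the rows of task $m$. It has $e^{o(N)}$ possible values, so Lemma A.1 holds for all of them. Together with (3) and Lemma C.3, this gives
$$\operatorname{tr}(G^\top\Omega G)^{-1}\le(1+C\sqrt\eta)E_q. \tag{10}$$
Tasks with $\widehat v_m$ below a large constant hold at least $(N+d)/2$ rows. By (F2) and a union bound over sets of tasks, $X^\top\Omega X\succeq cNI$.

**The pooled error.** Let $\widetilde r_m=\varepsilon_m+X_m\nu_m\mathbf 1(m\text{ regular})$. Then
$$\widehat\Delta-\Delta=(X^\top\Omega X)^{-1}X^\top\Omega(\widetilde r+y),\qquad y_m=X_m\big(\nu_m\mathbf 1(m\text{ not regular})+\pi_m+\zeta_m\big).$$
We have $\|\Omega y\|^2\le C\eta^2\omega N$. Indeed, (7) handles $\zeta_m$. For the other terms, noisy tasks have weight $\eta/3$, atypical tasks are covered by (4) and (9), and regular tasks by Lemma C.2. Thus $y$ contributes at most $C\eta\sqrt\omega$ in norm.

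Let $P$ project each block onto the column space of $X_m-G_m$. It has rank at most $Ms$, commutes with $\Omega$, and is independent of $\varepsilon$. By (4) and (5),
$$\|(X-G)^\top\Omega\widetilde r\|\le\|X-G\|\big(\|P\varepsilon\|+\|\widetilde r-\varepsilon\|\big)=o(N\sqrt\omega).$$
Also $(X^\top\Omega X)^{-1}G^\top\Omega G=I+o(1)$ in operator norm. It remains to bound $\Xi=(G^\top\Omega G)^{-1}G^\top\Omega\widetilde r$.

Fix deterministically the weights and the subsets of $S_m\setminus H(S)$ that enter $\widetilde r$. There are $e^{o(\omega N)}$ choices. We need only those for which the entries of each $\widetilde r_m$ have variance at most $(1+2\eta)\widehat v_m$, since the realized choice is one of them. For each, given $G$, the vector $\Xi$ is centered Gaussian with covariance at most $(1+2\eta)(G^\top\Omega G)^{-1}\preceq CI/(\eta N)$.

By (F1), a union bound and (10), we get $\|\Xi\|^2\le E_q+C\sqrt\eta\,\omega$. The same bound follows for $\|\widehat\Delta-\Delta\|^2$.

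**The popular coordinates.** Let $F=\{k:f_k(S)>1-\eta\}\subseteq H(S)$. Then $(1-\eta)|F|\le(1-\lambda(S))s$, so $|F|\le(1-q+4\eta)s$.

For $k\in B\setminus F$, at least $\eta M/3$ tasks have both $k\notin S_m\cup\widehat T_m$ and $u_m\le C/\eta$. For these tasks, $h_{mk}=\beta_k^\star-\widehat b_k$. Lemma C.2 therefore gives $\|(\beta^\star-\widehat b)_{B\setminus F}\|^2=o(\omega)$. The proposition follows from the identity
$$\beta^\star-\widehat\beta^\star=(\beta^\star-\widehat b)_{J\cup B}+\Delta-\widehat\Delta.\qquad∎$$

### C.3 Proof of Theorem 3

Condition on the sources, and take the pair from Proposition 1. Put
$$\theta=\beta^{(0)}-\widehat\beta^\star,\qquad k=\lfloor(2-q+4\eta)s\rfloor,\qquad R=S_0\cup F,\qquad E=E_q+C\sqrt\eta\,\omega.$$
Then $|R|\le k$ and $\|\theta_{(J\cup R)^c}\|^2\le E$. Enlarge $J\cup R$ to $\bar R$ by adding the $Ks$ remaining coordinates where $|\theta|$ is largest. Every $T\subseteq\bar R^c$ with $|T|\le k$ then has $\|\theta_T\|^2=o(\omega)$.

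Let $\mathrm{RSS}(A)$ be the residual sum of squares of $X_0\theta+\varepsilon_0$ on the columns $A$. The set $\bar R$ has $e^{o(s\ell)}$ subsets. By (F1), uniformly over $A\subseteq\bar R$,
$$\mathrm{RSS}(A)/n_0=\|\varepsilon_0\|^2/n_0+(1+o(1))\|\theta_{A^c}\|^2+o(\kappa_0). \tag{11}$$

For such $A$ and $T$, put $a=(n_0-|A|-|T|)/2$. Splitting the residual along the columns $T$ gives
$$\frac{\mathrm{RSS}(A)}{\mathrm{RSS}(A\cup T)}\le1+\frac{(\sqrt{\xi_1}+\|X_0\theta_T\|)^2}{\xi_2},$$
with independent $\xi_1\sim\chi^2_{|T|}$ and $\xi_2\sim\chi^2_{2a}$. There are at most $e^{k\ell+o(s\ell)}$ pairs $(A,T)$. By (F2), uniformly over them, $\xi_2\ge cn_0$ and $\|X_0\theta_T\|^2=o(\omega n_0)$.

The ratio $\xi_2/(\xi_1+\xi_2)$ stochastically dominates a $\mathrm{Beta}(a,k)$ variable. Therefore
$$\mathbb E(1+\xi_1/\xi_2)^{a(1-1/\ell)}\le\prod_{i=0}^{k-1}\frac{a+i}{a/\ell+i}\le\ell^k.$$
Markov's inequality and a union bound give $\ln(1+\xi_1/\xi_2)\le2k\ell/n_0+o(\kappa_0)$ for all pairs. The ratio of residual sums of squares is thus at most $e^{2k\ell/n_0}+o(\omega)$.

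Take $A=(J\cup T_0)\cap\bar R$ and $T=T_0\setminus\bar R$. By the choice of $T_0$, $\mathrm{RSS}(A\cup T)\le\mathrm{RSS}(J\cup R)$. Applying (11) to $A$ and to $J\cup R$, and using $\|\varepsilon_0\|^2/n_0=1+o(1)$, yields
$$\|\theta_{(J\cup T_0)^c}\|^2\le(1+E)e^{2k\ell/n_0}-1+o(\omega)\le\Psi+C\sqrt\eta\,\omega.$$
Refitting adds $o(\omega)$ by (F4), and so does the final selection by Lemma A.2. ∎

## Appendix D. Results on Lower Bounds

Let $\mathcal I_1$ be the first $\lceil d/\ell\rceil$ coordinates and $\mathcal I_2$ the rest. We take $\beta^{(m)}=b+\delta_m$, with $\delta_m$ supported on $\mathcal I_1$. The vector $b$ is supported on $\mathcal I_2$, where it has i.i.d. centered Gaussian entries of arbitrarily large variance.

For $k\in\{s,2s\}$, the prior $\Pi(k,t)$ uses $k$ disjoint blocks of $\mathcal I_1$, each of size $\lfloor|\mathcal I_1|/k\rfloor$. It sets one uniformly chosen coordinate per block to $\sqrt{t/k}$. Two independent draws agree on $j$ given blocks with probability $e^{-(1-o(1))j\ell}$.

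If $\delta_0$ is $2s$-sparse and the other $\delta_m$ vanish, the parameters still lie in $\Theta_s$. To see this, let $\beta^\star$ be $b$ plus $s$ of the entries of $\delta_0$.

Fix $\eta\in(0,1)$, and pass to a subsequence along which $\gamma,\kappa,\kappa_0$ converge. The two lemmas below assume standard Gaussian covariates and unit noise.

### D.1 Two Lemmas

Let $G$ stack the columns $\mathcal I_2$ of the sources, with pseudoinverse $G^+$. Put $N=Mn$ and $D=N-|\mathcal I_2|$, and define $U$ as in Appendix A. Let
$$r=(X_m\delta_m+\varepsilon_m)_{m\in[M]},\qquad z=U^\top r,\qquad\Delta=-G^+r.$$

**Lemma D.1 (Masking by the sources).** *Assume Condition 5, with $\lim\gamma>0$ and $\lim\kappa_0>0$. Draw the source deviations independently from $\Pi(s,v-1)$. Suppose either that $v=1$, or that $\lim\kappa>0$ and $\ln v=2(1-\eta)Ms\ell/D$.*

*Then $\|\Delta\|^2=E+o(1)$, where $E=v\gamma/(1-\gamma)$. For each $\epsilon>0$ there is $c>0$ such that, w.h.p., the posterior of $\Delta$ given $(X,z)$ puts mass at most $e^{-cN}$ on $\{\Delta':|\langle\Delta,\Delta'\rangle|>\epsilon\}$.*

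*Proof.* Here $n_0=O(s\ell)=o(N)$. Given $(G,\delta)$, the vector $r$ is $\mathcal N(0,vI)$, so (F1) gives the first claim.

For a set $A$ of (task, block) pairs, let $r_A$ be their contribution to $r$. Let $a_m$ be the fraction of task $m$'s blocks that lie in $A$. Let $V_A$ be diagonal, with entry $v-(v-1)a_m$ on task $m$. Given $(G,\delta,r_A)$, we have $r\sim\mathcal N(r_A,V_A)$. Write $p_A$ for the resulting density of $z$. Draw $r'$ from this Gaussian law conditioned on $U^\top r'=z$, and let $Q_A$ be the conditional probability that $|\langle G^+r,G^+r'\rangle|>\epsilon$.

Apply Lemma A.3(a), given the design, with $\varphi=p_\emptyset$ and $x=\sqrt N$. Average the numerator over the columns of each task in $\mathcal I_1$ that lie outside its true support. These columns are independent of $(G,r)$. For a candidate $\delta'$ that agrees with $\delta$ exactly on $A$, averaging turns the law of its vector $r'$ into $\mathcal N(r_A,V_A)$. By Markov's inequality, the posterior mass is w.h.p. at most
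$$e^{o(N)}\sum_Ae^{-|A|\ell}\,\frac{p_A(z)}{p_\emptyset(z)}\,Q_A. \tag{12}$$
If $v=1$, the sum is replaced by its term $A=\emptyset$.

There are $2^{Ms}=e^{o(N)}$ sets $A$, so the quadratic forms in all the $p_A(z)$ equal $D+o(N)$. Each $(UU^\top)_{ii}$ is a beta variable with mean $D/N$ and variance $O(1/N)$. Hence $\sum_i|(UU^\top)_{ii}-D/N|=o(N)$. By (3) and the inequality $\ln(v-(v-1)a)\ge(1-a)\ln v$,
$$\ln\frac{p_A(z)}{p_\emptyset(z)}\le\frac{D|A|}{2Ms}\ln v+o(N)\le(1-\eta)|A|\ell+o(N).$$
For fixed $\alpha>0$, the terms of (12) with $|A|\ge\alpha Ms$ therefore total at most $e^{-\eta\alpha\kappa N+o(N)}$. Each remaining term is at most $e^{o(N)}Q_A$.

Fix $A$ with $|A|<\alpha Ms$. Condition on $(G,\delta)$, where $\|G^+\|^2\le C/N$ w.h.p. The vectors $r,r'$ are jointly centered Gaussian. They are i.i.d. given $(r_A,z)$, with conditional mean
$$r_A+V_Ay,\qquad y=U(U^\top V_AU)^{-1}U^\top(r-r_A).$$
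Here $G^+y=0$ and $\operatorname{Cov}(y)\preceq I$. Therefore
$$0\le\mathbb E\langle G^+r,G^+r'\rangle=\mathbb E\big\|G^+\big(r_A+(V_A-vI)y\big)\big\|^2\le C\alpha.$$
Choose $\alpha$ with $C\alpha<\epsilon/2$. Apply (F1) to $G^+(r\pm r')$, whose covariances have norm $O(1/N)$. This gives $\mathbb EQ_A\le e^{-cN}$. Markov's inequality for the sum over $A$ finishes the proof. ∎

**Lemma D.2 (Hiding the target's deviation).** *Suppose either that (i) $\Delta=0$, $E=0$ and $\kappa_0$ is bounded, or that (ii) $\Delta$ and $E$ are as in Lemma D.1. Put*
$$u=(1+E)e^{2(1-\eta)k\ell/n_0},\qquad t=u-1-E,$$
*and draw $\delta_0\sim\Pi(k,t)$. We observe $X_0$ and $y=X_0(\Delta+\delta_0)+\varepsilon_0$, and in case (ii) also $(X,z)$. Then every estimator of $\Delta+\delta_0$ has squared error at least $(1-o(1))(u-1)$.*

*Proof.* Let $\varphi_u$ be the $\mathcal N(0,uI)$ density, and let $(\Delta',\delta_0')$ be a posterior draw. We use Lemma A.3(a), given $X_0$ and the source data, with $\varphi_u$ and $x=s\sqrt\ell$.

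In case (ii), w.h.p. every likelihood is at most $e^{Cn_0}\varphi_u(y)$. Since $n_0=o(N)$, Lemma D.1 gives $\langle\Delta,\Delta'\rangle=o(1)$. Also $\|\Delta'\|^2=E+o(1)$, because $\Delta'$ has the law of $\Delta$. We may thus restrict to $\Delta'$ for which both errors are at most $\epsilon$. In case (i), set $\epsilon=0$.

Condition on the source variables, $\delta_0$, $\varepsilon_0$, $X_0\Delta$ and the columns in $\operatorname{supp}\delta_0$. Suppose that $\delta_0'$ agrees with $\delta_0$ exactly on the blocks $A$. Let $\delta_A$ be their common part, and let $u_A=u-t|A|/k$.

The expected likelihood is then a Gaussian density at $y$, with mean $X_0\delta_A+O(\epsilon)X_0\Delta$ and variance $u_A+O(\epsilon)$. W.h.p. all these vectors have squared norm $O(n_0)$, so it is at most $e^{C\epsilon n_0}\varphi_{u_A}(y-X_0\delta_A)$. Moreover,
$$\ln\frac{\varphi_{u_A}(y-X_0\delta_A)}{\varphi_u(y)}=\frac{n_0}2\ln\frac u{u_A}+\frac12\Big[\frac{\|y\|^2}u-\frac{\|y-X_0\delta_A\|^2}{u_A}\Big].$$
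By concavity of the logarithm, the first term is at most $(1-\eta)|A|\ell$.

The bracket is $o(s\ell)$ uniformly over the $2^k$ sets $A$. In case (ii), both of its terms are $(1+o(1))n_0$. In case (i), it is distributed as $2\sqrt{1-u_A/u}\,\langle\xi,\xi'\rangle$ for independent standard Gaussian vectors in $\mathbb R^{n_0}$. Since $1-u_A/u\le4\kappa_0$, it is uniformly $O(s\ell^{3/4})$ w.h.p.

The posterior mass of $|A|\ge\alpha k$ is therefore at most $o(1)+e^{-\eta\alpha k\ell+C\epsilon n_0+o(s\ell)}$. For any $\alpha>0$, this vanishes once $\epsilon$ is small. Hence
$$\|\Delta+\delta_0-\Delta'-\delta_0'\|^2=(2-o(1))(E+t),$$
and Lemma A.3(b) applies. ∎

### D.2 Proof of Theorem 4

**Case 1: $\gamma$ and $\kappa_0$ have positive limits.** Let $Y$ stack the source responses, and put $\widehat b=G^+Y=b-\Delta$. The data are equivalent to $(\widehat b,X,z,X_0,Y_0-X_0\widehat b)$, and $\beta^{(0)}=\widehat b+\Delta+\delta_0$.

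As the prior variance of $b$ grows, $\widehat b$ becomes independent of the designs, deviations and noises in total variation. Lemma D.2(ii) therefore applies.

The choice $v=1$, $k=2s$ gives the term $q=0$ of (2) as $\eta\to0$. If $\lim\kappa>0$, the other choice of $v$, with $k=s$, gives the term $q=1$. If $\kappa\to0$, the term $q=0$ is the larger one in the limit.

**Case 2: $\gamma\to0$ or $\kappa_0\to0$.** Now $\gamma\kappa_0=o(\omega)$, so
$$\Psi=(1+o(1))\Big(\frac\gamma{1-\gamma}+e^{4\kappa_0}-1\Big).$$
Use identical sources and $k=2s$. Even if $b$ is revealed, Lemma D.2(i) bounds the error on $\mathcal I_1$ below by $(1-o(1))(e^{4(1-\eta)\kappa_0}-1)$.

If $\delta_0$ is revealed, the posterior of $b$ is Gaussian. As the prior variance grows, its covariance tends to
$$\Sigma=\Big(\sum_{m=0}^MX_{m,\mathcal I_2}^\top X_{m,\mathcal I_2}/\sigma_m^2\Big)^{-1}.$$
By Anderson's inequality, any norm of the error on $\mathcal I_2$ stochastically dominates that of $\mathcal N(0,\Sigma)$. By (F1) and (F2), the squared Euclidean norm of the latter is $(1+o(1))\gamma/(1-\gamma)$. Both lower bounds hold w.h.p., so they add. Let $\eta\to0$. ∎

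### D.3 Proof of Theorem 2

Use the prior of Case 2, with $\delta_0$ multiplied by $\sigma_0/\sqrt\mu$.

Since $n_m\ge d\ln d$, (F2) and Markov's inequality give $\sum_m\|X_m\|^2/\sigma_m^2=(1+o(1))W$. Thus $\Sigma\succeq(1-o(1))I/W$. By Anderson's inequality and the law of large numbers, the loss on $\mathcal I_2$ is at least $(1-o(1))a_pdW^{-p/2}$.

Here $\kappa_0\to0$, so the $2s$ nonzero entries of $\delta_0$ equal $a=(1+o(1))\sqrt{2(1-\eta)\ell/w_0}$. Lemma D.2(i) gives squared error at least $(2-o(1))sa^2$ on $\mathcal I_1$.

Clipping an estimate to $[0,a]$ on $\mathcal I_1$ cannot increase its error. After clipping, the $\ell_1$ error is at least the squared error divided by $a$, hence at least $(2-o(1))sa$. Add the losses on $\mathcal I_1$ and $\mathcal I_2$, and let $\eta\to0$. ∎
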